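\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Ef}{\mathbb E_\oplus}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dY}{d_{\mathcal Y}}
\newcommand{\RN}{\mathbb R^{\mathbb N}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\Cs}{C^{\mathrm s}}
\DeclareMathOperator{\ext}{ext}
\allowdisplaybreaks

\begin{document}

\title{Which random objects admit sharp monotone response bounds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

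\begin{abstract}
Under monotone treatment response (MTR) and monotone treatment selection (MTS), the Manski--Pepper bounds on a counterfactual mean are sharp and use only group means and group shares. We determine all outcome spaces for which this remains true of Fr\'echet means, among bounded ordered metric spaces with a least and a greatest outcome. No embedding is assumed, and the dimension may be infinite. The bounds are always valid if and only if the space is a convex subset of a Hilbert space and averaging preserves the order. They are also always attained if and only if every outcome can be represented as a state-contingent lottery over partially ordered prizes, with Fr\'echet means given by mixtures and the order by first-order stochastic dominance. On every other space where the bounds are valid, there are data for which they differ and yet the counterfactual mean is point identified. On a lottery space, uniformly sharp bounds under a monotone instrumental variable (MIV) always exist if and only if the prizes are totally ordered. Covariance matrices, convex sets, and Lorenz curves illustrate the failure of sharpness.
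\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The combination of monotone treatment response (MTR) and monotone treatment selection (MTS) gives one of the simplest results in partial identification \citep{Manski97,MP00}. The bounds on a counterfactual mean are averages of observed group means, and both are attained. With a binary treatment, they say that the observed difference between the groups may be entirely causal, entirely due to selection, or anything in between. No other feature of the data narrows this range.

\citet{KOO} extend the analysis to random objects that can be embedded in an $L^2$ space. Their bounds on Fr\'echet means are valid throughout that class. Sharpness, however, is established by separate arguments for compositions, univariate distributions, and intervals, and is not guaranteed in general. This leaves two basic questions. Is the embedding only a convenience, or is it needed? And for which random objects do the bounds express everything that the assumptions imply about the lowest and highest counterfactual mean?

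This paper answers both questions for bounded ordered metric spaces with a least and a greatest outcome. The MTR--MTS bounds are always valid exactly when the space is flat and averaging preserves its order (Proposition~\ref{prop:valid}). Our main result, Proposition~\ref{prop:main}, shows that they are always uniformly sharp exactly when the space is a \emph{lottery space}. In such a space, each outcome is a family of probability distributions on partially ordered sets, Fr\'echet means are mixtures, and the order is first-order stochastic dominance. No probabilistic structure on the outcomes is assumed. The states, prizes, and probabilities are all recovered from sharpness.

The classification has three further implications. First, it is not tied to a particular formula: among spaces with a monotone Fr\'echet mean, lottery spaces are the only ones on which group means and shares determine the identified set. Second, if the bounds are valid and fail to be attained for some data, then there are data for which they differ although the counterfactual mean is point identified. Third, uniformly sharp bounds under a monotone instrumental variable (MIV) require in addition that the prizes be totally ordered (Proposition~\ref{prop:miv}). Hence the full set of sharpness results that \citet{KOO} prove for distributions extends to objects that can be represented as families of univariate distributions, and to no others.

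Our work is closest to \citet{KOO}, from whom we take the notion of uniform sharpness; see also \citet{KOOLee} on sample selection with random objects. The proof of their Lemma~B.1 verifies a decomposition property of monotone vectors and uses it to attain the bounds. We show that this property is necessary and classify the spaces that have it. For probability measures under stochastic dominance, the property follows from the coupling theorem of \citet{Strassen65}. \citet{YY26} prove a converse of that theorem: an integral stochastic order admits order-preserving couplings, or equivalently has affine value functions, if and only if its test functions are closed under minima. We also use affine value functions. Their domain is a simplex of probability measures from the outset, whereas ours is arbitrary, and the main step is to show that it must be built from simplices. Products of simplices also arise from a different Riesz-type condition, on ordered polynomial rings \citep{Handelman10}. Finally, Fr\'echet means are known to violate the law of iterated expectations on particular curved spaces \citep{HL18,MH22}, and Proposition~\ref{prop:valid} gives a general form of this obstruction.

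Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:gen} states the classification. Section~\ref{sec:dist} treats distributional outcomes and MIV, and Section~\ref{sec:finite} treats finite-dimensional outcomes. Section~\ref{sec:num} gives examples of point identification, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:structure} states the underlying geometric result. All proofs are in Appendix~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{MTR--MTS bounds for scalar outcomes}

Let $\mathcal T\subset\mathbb R$ be a finite set of at least two treatments. A unit has potential outcomes $(Y(t))_{t\in\mathcal T}$, a realized treatment $D$, and a realized outcome $Y=Y(D)$. We always assume $\Prob[D=d]>0$ for all $d\in\mathcal T$. For scalar outcomes, MTR states that $Y(t)$ is nondecreasing in $t$, and MTS states that $\E[Y(t)\mid D=d]$ is nondecreasing in $d$. With $m_d=\E[Y\mid D=d]$, the sharp bounds of \citet{MP00} can be written as
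\[
\E[m_{D\wedge t}]\le \E[Y(t)]\le \E[m_{D\vee t}].
\]
This expression involves only means and an order, so it makes sense for random objects.

\subsection{Ordered random objects and Fr\'echet mean}

The following condition is maintained throughout.

\begin{assumption}\label{ass:space}
$(\Y,\dY)$ is a bounded, complete, separable metric space with at least two points. It carries a closed partial order $\preceq$ with a least element $\underline y$ and a greatest element $\overline y$. For every finitely supported probability measure $\mu$, the function $z\mapsto\int\dY^2(y,z)\,d\mu(y)$ has a minimizer.
\end{assumption}

The elements $\underline y$ and $\overline y$ play the role of the support limits in \citet{KOO}. The last condition holds on every compact space. We do not assume that minimizers are unique. For each law that has a minimizer we fix one, by an arbitrary rule, and write $\Ef[X]$ for the Fr\'echet mean so assigned to the law of $X$. Conditional Fr\'echet means are those of the conditional laws. The Fr\'echet mean is \emph{monotone} if $\Ef[X]\preceq\Ef[X']$ whenever $X\preceq X'$ almost surely and both means exist.

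\begin{assumption}[MTR]\label{ass:mtr}
If $t_1\le t_2$, then $Y(t_1)\preceq Y(t_2)$ almost surely.
\end{assumption}

\begin{assumption}[MTS]\label{ass:mts}
If $d_1\le d_2$, then $\Ef[Y(t)\mid D=d_1]\preceq\Ef[Y(t)\mid D=d_2]$ for every $t$.
\end{assumption}

A \emph{model} is a joint law of $D$ and $(Y(t))_{t\in\mathcal T}$ under which $\Ef[Y(t)]$ and $\Ef[Y(t)\mid D=d]$ exist and Assumptions~\ref{ass:mtr} and~\ref{ass:mts} hold. The \emph{data} are the law of $(D,Y)$, and they are \emph{compatible} if some model generates them. The sharp identified set $\mathcal S(t)$ collects the values of $\Ef[Y(t)]$ over all models that generate the data. Models and data are called \emph{simple} if $\mathcal T=\{0,1\}$ and the outcomes take finitely many values.

Set $m_d=\Ef[Y\mid D=d]$ and define
\begin{equation}\label{eq:bounds}
\ell(t)=\Ef[m_{D\wedge t}],\qquad u(t)=\Ef[m_{D\vee t}].
\end{equation}
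On an embedded space these are the bounds in Proposition~1(iv) of \citet{KOO}. For a binary treatment, $\ell(0)=m_0$, $u(0)=\ell(1)=\Ef[m_D]$, and $u(1)=m_1$.

\begin{definition}
The bounds \eqref{eq:bounds} are \emph{valid} if $\ell(t)\preceq\Ef[Y(t)]\preceq u(t)$ for every $\mathcal T$, every model, and every $t$. They are \emph{uniformly sharp} for given data if, for every $t$, $\ell(t)$ is the least and $u(t)$ the greatest element of $\mathcal S(t)$.
\end{definition}

\section{General framework}\label{sec:gen}

\subsection{Validity}

We first ask on which spaces the bounds hold at all.

\begin{definition}[Flat space]
$\Y$ is \emph{flat} if there is an isometry $\Psi$ of $\Y$ onto a closed convex subset of a separable Hilbert space such that $\{(\Psi(x),\Psi(y)):x\preceq y\}$ is convex.
\end{definition}

On a flat space, Fr\'echet means exist, are unique, and satisfy $\Psi(\Ef[X])=\E[\Psi(X)]$.

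\begin{proposition}\label{prop:valid}
Under Assumption~\ref{ass:space}, the following are equivalent.
\begin{description}
\item[(i)] $\Ef[Y(0)]\preceq\Ef[m_D]\preceq\Ef[Y(1)]$ in every simple model.
\item[(ii)] The bounds \eqref{eq:bounds} are valid.
\item[(iii)] $\Y$ is flat.
\end{description}
In this case there are weakly continuous affine functions $g_k:\Psi(\Y)\to[0,1]$, $k\in\mathbb N$, equal to $0$ at $\Psi(\underline y)$ and to $1$ at $\Psi(\overline y)$, such that $x\preceq y$ if and only if $g_k(\Psi(x))\le g_k(\Psi(y))$ for all $k$.
\end{proposition}

Thus both ingredients of the framework of \citet{KOO}, a convex Hilbert embedding and an order defined by coordinates, are consequences of validity.

On a curved space one could instead pool the groups before averaging, which replaces $\Ef[m_D]$ by $\Ef[Y]$. The bound $m_0\preceq\Ef[Y(0)]$ is the same under either convention. The next result shows that on a manifold this one inequality already excludes curvature.

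\begin{proposition}\label{prop:curv}
Under Assumption~\ref{ass:space}, suppose that an open set $O\subseteq\Y$ is identified with an open subset of $\mathbb R^n$ on which $\dY$ agrees locally with the distance of a smooth Riemannian metric. Suppose that for $x,y\in O$, $x\preceq y$ if and only if $y-x\in K$, where $K$ is a closed, convex, pointed cone with nonempty interior. If $m_0\preceq\Ef[Y(0)]$ in every simple model, then the curvature vanishes on $O$.
\end{proposition}

\begin{example}[Curved metrics on covariance matrices]
Let $\Y$ consist of the symmetric $m\times m$ matrices, $m\ge2$, with eigenvalues in $[a,b]$, where $0<a<b$, under the Loewner order. The affine-invariant metric is curved, and so is the Bures--Wasserstein metric \citep{Takatsu11}. Under either one, the bound $m_0\preceq\Ef[Y(0)]$ fails in some simple model. This happens even though the affine-invariant mean is monotone \citep{LL11}.\hfill\qed
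\end{example}

\subsection{Sharpness}

Order $\RN$ coordinatewise. For probability measures on a partially ordered Polish space, write $\mu\st\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for every bounded, Borel, nondecreasing $f$.

\begin{definition}[Lottery space]\label{def:lottery}
Let $\omega$ be a Borel probability measure on the set of \emph{states} $[0,1]$. Let $P\subseteq[0,1]\times\RN$ be a Borel set whose section $P_w$, the set of \emph{prizes} in state $w$, has a least and a greatest element for $\omega$-almost every $w$. Let $\mathcal L(\omega,P)$ be the set of Markov kernels $w\mapsto\pi_w$ with $\pi_w(P_w)=1$ almost everywhere, identified up to $\omega$-null sets and ordered by
\[
\pi\preceq\pi'\iff \pi_w\st\pi'_w\ \text{ for $\omega$-almost every }w.
\]
We call $\Y$ a \emph{lottery space} if there is an order isomorphism $\Lambda$ of $\Y$ onto some $\mathcal L(\omega,P)$ such that $\Lambda(\Ef[X])=\sum_y\Prob[X=y]\,\Lambda(y)$ for every $X$ with finitely many values.
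\end{definition}

The elements of $\mathcal L(\omega,P)$ are the acts of \citet{AA63}, with prizes that may depend on the state. The definition restricts the mean and the order. Different metrics can give the same mean. We now state the main result.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass:space}, the following are equivalent.
\begin{description}
\item[(i)] The bounds \eqref{eq:bounds} are uniformly sharp for every $\mathcal T$ and all compatible data.
\item[(ii)] The bounds \eqref{eq:bounds} are uniformly sharp for all simple compatible data.
\item[(iii)] The Fr\'echet mean is monotone, and for simple compatible data the sets $\mathcal S(0)$ and $\mathcal S(1)$ depend only on $(\Prob[D=1],m_0,m_1)$.
\item[(iv)] The bounds \eqref{eq:bounds} are valid, and for simple compatible data with $m_0\ne m_1$ neither $\mathcal S(0)$ nor $\mathcal S(1)$ is a singleton.
\item[(v)] $\Y$ is a lottery space.
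\end{description}
\end{proposition}

Part (iii) shows that, when the mean is monotone, no other formula in the group means and shares can describe the identified set outside lottery spaces. Part (iv) gives a dichotomy for flat spaces. Either the whole observed association can always be causal, or there are data with $m_0\ne m_1$ for which the effect on one of the two groups must be zero.

The proof proceeds as follows. To attain $\ell(0)$, one must lower the outcomes of the treated, unit by unit, until their mean equals $m_0$. To attain $u(1)$, one must raise those of the untreated until their mean equals $m_1$. Suppose that both operations are always possible, and consider the outcomes whose reflection about the midpoint of $\underline y$ and $\overline y$ is again an outcome. The extreme points of this set form a Boolean algebra, which supplies the states. Within a state, we show that each outcome is a mixture of extreme outcomes in exactly one way, which supplies the prizes and their probabilities.

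\begin{remark}
Some condition like the existence of $\underline y$ and $\overline y$ is needed. If distinct outcomes are never comparable, the bounds are trivially sharp on every closed convex subset of a Hilbert space. We do not treat unbounded spaces, or preorders that leave some coordinates unrestricted.
\end{remark}

\section{Distributional outcomes}\label{sec:dist}

Whether a space of distributions is a lottery space depends on the metric, and the prizes need not be the values of the underlying variable.

\begin{example}[Univariate distributions]\label{ex:wass}
Let $\Y$ be the distributions on $[0,1]$ with the 2-Wasserstein metric and stochastic dominance. Fr\'echet means average quantile functions. The formula
\[
\pi((1-q,1])=Q(q),\qquad q\in(0,1),
\]
is an affine order isomorphism between quantile functions $Q$ and probability measures $\pi$ on $[0,1]$. Hence $\Y$ is a lottery space with one state, and the prizes are ranks. This recovers Proposition~3(iv) of \citet{KOO}. With many states one obtains families of distributions indexed by a covariate, such as a firm's wage distributions by age, with the squared Wasserstein distance integrated against fixed weights.\hfill\qed
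\end{example}

\begin{example}[Multivariate distributions]\label{ex:multi}
Let $\Y$ be the distributions on $[0,1]^m$, $m\ge2$, ordered by $\st$. Under the $L^2$ distance between distribution functions, Fr\'echet means are mixtures, so the bounds are uniformly sharp. Under the 2-Wasserstein metric, the uniform laws on the two pairs of opposite corners of a square have more than one midpoint. The space is therefore not flat, and the bounds are invalid however barycenters are selected.\hfill\qed
\end{example}

We next consider an instrument $Z$ with values in a finite set $\mathcal Z\subset\mathbb R$, where $\Prob[D=d,Z=z]>0$ for all $(d,z)$.

\begin{assumption}[MIV]\label{ass:miv}
If $z_1\le z_2$, then $\Ef[Y(t)\mid Z=z_1]\preceq\Ef[Y(t)\mid Z=z_2]$ for every $t$.
\end{assumption}

Let $\mathcal S_{\mathtt{MIV}}(t)$ be the sharp identified set of $\Ef[Y(t)]$ under Assumption~\ref{ass:miv} alone, given the law of $(D,Z,Y)$.

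\begin{proposition}\label{prop:miv}
Under Assumption~\ref{ass:space}, let $\Y$ be a lottery space represented by $\mathcal L(\omega,P)$. The following are equivalent.
\begin{description}
\item[(i)] For all data compatible with MIV and every $t$, $\mathcal S_{\mathtt{MIV}}(t)$ has a least and a greatest element.
\item[(ii)] For all data compatible with MIV that have $\mathcal T=\mathcal Z=\{0,1\}$ and finitely many outcome values, $\mathcal S_{\mathtt{MIV}}(1)$ has a least element.
\item[(iii)] $P_w$ is totally ordered for $\omega$-almost every $w$.
\end{description}
\end{proposition}

Totally ordered prizes can be relabeled as real numbers. Propositions~\ref{prop:main} and~\ref{prop:miv} therefore give a converse to Proposition~3 of \citet{KOO}. The MTR--MTS bounds are always uniformly sharp, and uniformly sharp MIV bounds always exist, if and only if the outcomes can be represented as families of univariate distributions. The obstruction under MIV is related to the fact that multivariate stochastic dominance is not a lattice order \citep{KKO77,MS06}. It applies to the first space in Example~\ref{ex:multi}.

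\section{Interval and other finite-dimensional outcomes}\label{sec:finite}

For a finite partially ordered set $P$, let $\Delta(P)$ be the simplex of probability vectors on $P$, ordered by $\st$.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{ass:space}, suppose that $\Y$ is flat and $\Psi(\Y)$ is finite dimensional. The bounds \eqref{eq:bounds} are uniformly sharp for all compatible data if and only if there is an affine order isomorphism of $\Psi(\Y)$ onto
\[
\Delta(P_1)\times\cdots\times\Delta(P_r)
\]
with the product order, where each $P_j$ is a finite partially ordered set with a least and a greatest element.
\end{proposition}

A bounded scalar corresponds to two prizes. A vector ranging over a box, such as a composition with bounded log-ratio coordinates, is a product of such factors. An interval $[L,U]\subseteq[0,1]$, ordered by its endpoints, is the lottery $(1-U,\,U-L,\,L)$ over three ordered prizes.

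In low dimensions the list is short. In dimension two it consists of a pair of scalars and an interval. In dimension three it consists of three scalars, a scalar with an interval, three ordered numbers, and the joint distribution of two binary variables. In every finite dimension the space must be a polytope, which excludes Loewner intervals of covariance matrices with nonempty interior, beyond the $1\times1$ case, under the Frobenius metric.

\section{Numerical illustrations}\label{sec:num}

Each space below is flat, so the bounds are valid. In each example $\mathcal T=\{0,1\}$, $m_0\preceq m_1$, and $m_0\ne m_1$, so the data are compatible and $\ell(0)\ne u(0)$. Nevertheless $\mathcal S(0)=\{u(0)\}$. The data thus reveal that selection is present, which cannot happen with scalar outcomes whose group means are ordered.

\subsection{Covariance matrices}

Let $\Y$ be the symmetric $2\times2$ matrices with eigenvalues in $[1,3]$, with the Frobenius metric and the Loewner order. The treated have outcomes $\operatorname{diag}(3,1)$ and $\operatorname{diag}(1,3)$ with equal probabilities, so $m_1=2I$. The untreated have outcome
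\[
m_0=\begin{pmatrix}1.5&0.5\\0.5&1.5\end{pmatrix}.
\]
A matrix between $I$ and either treated outcome is diagonal. MTR therefore gives $\E[Y(0)\mid D=1]=\operatorname{diag}(a,b)$ with $a,b\le2$. MTS in the direction $(1,1)$ gives $a+b\ge4$, so $a=b=2$. With equal group shares, the bounds place each counterfactual mean variance in $[1.5,1.75]$, but only $1.75$ is possible.

\subsection{Convex sets}

Let $\Y$ be the compact convex subsets of $[0,1]^2$ that contain the origin, ordered by inclusion, with the $L^2$ distance between support functions. Fr\'echet means are Minkowski averages. The treated have the horizontal or the vertical unit segment with equal probabilities, so $m_1=[0,1/2]^2$. Let $m_0$ be the segment from the origin to $(1/2,1/2)$. Under MTR, $\Ef[Y(0)\mid D=1]=[0,a]\times[0,b]$ with $a,b\le1/2$. This rectangle contains $m_0$ only if it equals $m_1$.

\subsection{Lorenz curves}

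Let $\Y$ be the convex functions $L$ on $[0,1)$ with $0\le L(q)\le q$, with the $L^2$ metric and the pointwise order. Put $L_a(q)=(q-a)_+/(1-a)$. The treated have $L_0$ or $L_{2/3}$ with equal probabilities, and the untreated have $L_{1/2}$. Then $m_0=m_1$ on $[2/3,1)$, so MTR and MTS force $Y(0)=Y$ on this range for almost every treated unit. If $Y=L_{2/3}$, both curves vanish elsewhere. If $Y=L_0$, convexity gives $Y(0)\ge L_0$. In both cases $Y(0)=Y$.

\section{Conclusion}\label{sec:conc}

Among bounded ordered metric spaces with a least and a greatest outcome, the scalar theory of monotonicity bounds extends in three stages. The MTR--MTS bounds are valid exactly on flat spaces. They are uniformly sharp exactly on lottery spaces. Among these, uniformly sharp MIV bounds always exist exactly when the prizes are totally ordered. On a flat space that is not a lottery space, monotonicity at the level of the unit carries information that group means do not capture, and this information can be enough for point identification.

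\appendix

\section{General structure of spaces with the decomposition property}\label{sec:structure}

Give $\RN$ the product topology. For a convex set $C\subset\RN$ and $x\in C$, write $\dn x=\{z\in C:z\le x\}$ and $\up x=\{z\in C:z\ge x\}$. We say that $C$ has the \emph{decomposition property} if
\begin{equation}\label{eq:dec}
\dn\Big(\frac{x+y}2\Big)=\frac{\dn x+\dn y}2
\quad\text{and}\quad
\up\Big(\frac{x+y}2\Big)=\frac{\up x+\up y}2
\qquad\text{for all }x,y\in C.
\end{equation}
The inclusions $\supseteq$ always hold. The following lemma is the core of the paper.

\begin{lemma}\label{lem:structure}
Let $C\subseteq[0,1]^{\mathbb N}$ be compact and convex and contain $0$ and $(1,1,\dots)$. Then $C$ has the decomposition property if and only if there is an affine order isomorphism of $C$ onto some $\mathcal L(\omega,P)$.
\end{lemma}

Recall that a \emph{face} of $C$ is a convex subset that contains $x,y\in C$ whenever it contains $\lambda x+(1-\lambda)y$ for some $\lambda\in(0,1)$. Extreme points of a face belong to $\ext C$, the set of extreme points of $C$. We use the following standard results.

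\begin{description}
\item[(T1)] On a Polish space with a closed partial order, $\mu\st\nu$ if and only if there are $V\sim\mu$ and $V'\sim\nu$ with $V\le V'$ almost surely (\citealp{Strassen65}; \citealp[Theorem~1]{KKO77}).
\item[(T2)] If $C$ is a metrizable compact convex subset of a locally convex space, then $\ext C$ is Borel and each point of $C$ is the barycenter of a probability measure on $\ext C$. A bounded upper semicontinuous affine function on $C$ has integral equal to its value at the barycenter, and it attains its maximum on $\ext C$ \citep[Sections~1, 3 and~10]{Phelps01}.
\item[(T3)] Let $\Gamma$ be a Borel subset of a product $W\times X$ of Polish spaces. If all its sections $\Gamma_w$ are $\sigma$-compact, its projection on $W$ is Borel. If its projection is not null for a Borel probability measure $\omega$, then $\Gamma$ contains the graph of a Borel map defined on a Borel set of positive measure. A map with Borel graph is Borel, and a Borel injection has a Borel image and a Borel inverse \citep[14.12, 15.2, 18.1, 18.18]{Kechris95}.
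\item[(T4)] Every separable probability measure algebra is isomorphic to the measure algebra of a Borel probability measure on $[0,1]$ \citep[Section~17.F]{Kechris95}.
\end{description}

\section{Proofs}\label{sec:proof}

We begin with two lemmas. Call $C\subset\RN$ \emph{regular} if it is compact and convex, has least element $0$ and a greatest element $\top\ne0$, and satisfies \eqref{eq:dec}. Define
\[
\Cs=\{x\in C:\top-x\in C\},\qquad f^\downarrow(x)=\sup_{z\in\dn x}f(z).
\]

\begin{lemma}\label{lem:basic}
Let $C$ be regular.
\begin{description}
\item[(i)] If $f$ is bounded and affine on $C$, so is $f^\downarrow$. Both identities in \eqref{eq:dec} hold for all finite convex combinations.
\item[(ii)] $\dn(\lambda x)=\lambda\,\dn x$ for $x\in C$ and $\lambda\in[0,1]$. If $x,y\in C$ and $x+y\le\top$, then $x+y\in C$ and $\dn(x+y)=\dn x+\dn y$.
\item[(iii)] If $e\in\ext C$, then $\dn e$ and $\up e$ are closed faces. A least or greatest element of a face is an extreme point.
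\item[(iv)] $\Cs$ is a closed face.
\end{description}
\end{lemma}

\begin{proof}
\textit{Proof of part (i)}. By \eqref{eq:dec}, $f^\downarrow$ preserves midpoints. It is bounded, so it is affine. Taking $f$ continuous and linear shows that the compact convex sets $\dn(\sum_j\lambda_jx_j)$ and $\sum_j\lambda_j\dn x_j$ have the same support function and hence coincide. The argument for $\up$ is the same.

\textit{Proof of part (ii)}. The first claim follows from (i) and $\dn0=\{0\}$. If $x+y\le\top$, then $(x+y)/2\in\dn(\top/2)=C/2$, so $x+y\in C$. Moreover, $\frac12\dn(x+y)=\dn((x+y)/2)=\frac12(\dn x+\dn y)$.

\textit{Proof of part (iii)}. Let $\lambda x+(1-\lambda)y\le e$ with $\lambda\in(0,1)$. By (i), $e=\lambda x'+(1-\lambda)y'$ with $x'\in\up x$ and $y'\in\up y$. Extremality gives $x'=y'=e$, so $x,y\in\dn e$. The set $\up e$ is treated symmetrically. If the greatest element $z$ of a face is a proper convex combination of $x$ and $y$, then $x,y\le z$, which forces $x=y=z$. The same applies to a least element.

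\textit{Proof of part (iv)}. The set $\Cs$ is closed and convex. Let $c=\lambda x+(1-\lambda)y\in\Cs$ with $\lambda\in(0,1)$. Then $\top-\lambda x=(1-\lambda)y+(\top-c)$ belongs to $C$ by (ii). It dominates $\lambda0+(1-\lambda)\top$, so by (i) it equals $\lambda v+(1-\lambda)\top$ for some $v\in C$. Hence $\top-x=v\in C$, and likewise $\top-y\in C$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $C$ be regular with $\Cs=\{\lambda\top:0\le\lambda\le1\}$. Then the barycenter map is an affine order isomorphism from the probability measures on $\ext C$, ordered by $\st$, onto $C$.
\end{lemma}

\begin{proof}
\textit{Step 1 (An affine indicator)}. Let $\alpha(x)=\min\{\lambda\ge0:x\le\lambda\top\}\in[0,1]$. This function is convex and lower semicontinuous. To see that it is concave, let $z=\lambda x+(1-\lambda)y$ with $\lambda\in(0,1)$. Since $\alpha(z)\top\in\up z$, we can write $\alpha(z)\top=\lambda x'+(1-\lambda)y'$ with $x'\in\up x$ and $y'\in\up y$. Since $\Cs$ is a face, $x'=a\top$ and $y'=b\top$ for some $a,b\in[0,1]$. Thus
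\[
\alpha(z)=\lambda a+(1-\lambda)b\ge\lambda\alpha(x)+(1-\lambda)\alpha(y),
\]
and $\alpha$ is affine. If $e\ne0$ is extreme, then $e\in\dn(\alpha(e)\top)=\alpha(e)C$, which forces $\alpha(e)=1$. Hence $\alpha(e)=\mathbf 1\{e\ne0\}$ on $\ext C$.

\textit{Step 2 (Uniqueness of representing measures)}. Let $g(x)=\sum_{k\le n}a_kx_k$ with all $a_k\ge0$, and let $c\ge0$. The function $f=g-c\alpha$ is bounded, affine, and upper semicontinuous. So is $f^\downarrow$, by Lemma~\ref{lem:basic}(i), compactness, and closedness of the order.

Let $e\in\ext C$. Since $\dn e$ is a closed face, $f$ attains its maximum over $\dn e$ at an extreme point $e'$ of $C$. We have $f(0)=0$, and $f(e')=g(e')-c\le g(e)-c$ if $e'\ne0$, with equality when $e'=e$. It follows that
\[
f^\downarrow(e)=(g(e)-c)_+\qquad\text{for all }e\in\ext C.
\]
If $\mu$ is a probability measure on $\ext C$ with barycenter $x$, (T2) now gives $\int(g-c)_+\,d\mu=f^\downarrow(x)$. As $c\ge0$ is arbitrary, $x$ determines the law of $g$ under $\mu$. As $g$ is arbitrary, $x$ determines the Laplace transform of each finite-dimensional marginal of $\mu$, and hence $\mu$ itself. With the existence statement in (T2), the barycenter map is a bijection.

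\textit{Step 3 (Order)}. If $\mu\st\nu$, their barycenters are ordered. For the converse, consider the compact convex set $G=\{(x,y)\in C^2:x\le y\}$. Let $(x,y)\in G$ with $y=(y_1+y_2)/2$ for distinct $y_1,y_2\in C$. By \eqref{eq:dec}, $x=(x_1+x_2)/2$ with $(x_j,y_j)\in G$, so $(x,y)\notin\ext G$. The same holds if $x$ is not extreme. Hence $\ext G\subseteq(\ext C)^2$. By (T2), any $(x,y)\in G$ is the barycenter of a probability measure on $\ext G$. By Step 2 its marginals are the representing measures of $x$ and $y$, so these are stochastically ordered.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
\textit{Step 1 (Lottery spaces have the property)}. View elements of $\mathcal L(\omega,P)$ as probability measures on $[0,1]\times\RN$ that have first marginal $\omega$ and are concentrated on $P$. Order this product by $(w,s)\le(w',s')$ if $w=w'$ and $s\le s'$. Suppose that $\zeta\preceq\eta=(\pi+\pi')/2$. By (T1) and disintegration, $\zeta=\eta\kappa$ for a Markov kernel $\kappa$ that moves each point weakly downward. The measures $\pi\kappa$ and $\pi'\kappa$ have first marginal $\omega$ and average to $\zeta$, so they are concentrated on $P$. They satisfy $\pi\kappa\preceq\pi$ and $\pi'\kappa\preceq\pi'$. This proves the first identity in \eqref{eq:dec}, and the second is symmetric.

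For the rest of the proof, assume \eqref{eq:dec}, so that $C$ is regular with $\top=(1,1,\dots)$. Let $\phi(x)=\sum_{k\ge1}2^{-k}x_k$, which is continuous and strictly increasing on $C$.

\textit{Step 2 (Projections)}. Let $B=\ext\Cs$, which equals $\Cs\cap\ext C$ by Lemma~\ref{lem:basic}(iv). The map $c\mapsto c'=\top-c$ is an affine involution of $\Cs$, so it preserves $B$. Fix $c\in B$. We claim that
\begin{equation}\label{eq:disjoint}
\dn c\cap\dn c'=\{0\}.
\end{equation}
The intersection is a face. If $v$ lies in it, then $2v\le\top$, so $2v\in C$. Since $v=(0+2v)/2$, the point $2v$ lies in the same face. Iterating and using boundedness gives $v=0$.

By Lemma~\ref{lem:basic}(ii), $C=\dn c+\dn c'$. Write $x=x_1+x_2$ with $x_1\in\dn c$ and $x_2\in\dn c'$. Any $v\in\dn x\cap\dn c$ can be written as $v_1+v_2$ with $v_j\in\dn x_j$. Then $v_2\le v\le c$ and $v_2\le c'$, so $v_2=0$ by \eqref{eq:disjoint}, and $v\le x_1$. Thus $x_1$ is the infimum $x\wedge c$ of $x$ and $c$ in $C$. In particular, the decomposition is unique. The map $J_cx=x\wedge c$ is therefore affine and nondecreasing, and it is continuous by compactness. Since $J_c0=0$, it extends to a linear projection on the span of $C$, with $J_{c'}=I-J_c$ and $J_c\top=c$.

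\textit{Step 3 (The states)}. Let $b,c\in B$. The point $b\wedge c$ is the greatest element of the face $\dn b\cap\dn c$, so it is extreme. Also $\top-b\wedge c=b'+b\wedge c'\in C$ by Lemma~\ref{lem:basic}(ii). Hence $b\wedge c\in B$. Moreover $J_bJ_c=J_{b\wedge c}=J_cJ_b$, because each of these maps sends $x$ to the infimum of $x$, $b$, and $c$. The maps $J_c$ are thus commuting projections, closed under products and complements. Consequently $B$ is a Boolean algebra, and $J_{b\vee c}=J_b+J_c$ when $b\wedge c=0$.

An increasing sequence $c_n\in B$ converges to some $c\in\Cs$. This limit is the least element of the face $\bigcap_n\up c_n$, so it lies in $B$ and is the supremum of the sequence. Since $\phi(c_n)\to\phi(c)$, the pair $(B,\phi)$ is a probability measure algebra. Its metric $\phi(b)+\phi(c)-2\phi(J_cb)$ is continuous in $b$ for the topology of $C$, so the algebra is separable. By (T4), we may identify it with the measure algebra of a Borel probability measure $\omega$ on $[0,1]$. Write $J_A$ for the projection attached to a Borel set $A$, so that $\phi(J_A\top)=\omega(A)$.

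For $x\in C$, the set function $A\mapsto(J_Ax)_k$ is additive and lies between $0$ and $(J_A\top)_k\le2^k\omega(A)$. By the Radon--Nikodym theorem there is a Borel map $\hat x:[0,1]\to\prod_k[0,2^k]$, unique almost everywhere, with
\[
J_Ax=\int_A\hat x\,d\omega\qquad\text{for all Borel }A.
\]
The map $x\mapsto\hat x$ is affine, $x=\int\hat x\,d\omega$, and $x\le y$ if and only if $\hat x\le\hat y$ almost everywhere. Also $\phi(\hat\top(w))=1$ almost everywhere. If $A_1,\dots,A_n$ is a Borel partition and $x_1,\dots,x_n\in C$, then $y=\sum_jJ_{A_j}x_j\in C$ by Lemma~\ref{lem:basic}(ii), and
\begin{equation}\label{eq:paste}
\hat y=\sum_j\mathbf 1_{A_j}\hat x_j.
\end{equation}

\textit{Step 4 (The outcomes in each state)}. This step follows the treatment of decomposable sets by \citet{HU77}. Choose a countable set $\{x_n\}\subset C$ that contains $0$ and $\top$, is closed under midpoints, and is such that $\{\hat x_n\}$ is dense in $\{\hat x:x\in C\}$ for convergence in measure. Let $C_w$ be the closure of $\{\hat x_n(w):n\ge1\}$. After discarding a Borel null set of states, each $C_w$ is compact and convex, with least element $0$ and greatest element $\hat\top(w)$, and $\phi(\hat\top(w))=1$. The set $\{(w,s):s\in C_w\}$ is Borel.

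We claim that the maps $\hat x$, $x\in C$, are exactly the Borel maps $f$ with $f(w)\in C_w$ almost everywhere. Each $\hat x$ is an almost everywhere limit of maps $\hat x_n$, which gives one inclusion. Conversely, given $f$, let $f_N(w)$ be the first of $\hat x_1(w),\dots,\hat x_N(w)$ that is nearest to $f(w)$ in a fixed metric for $\RN$. By \eqref{eq:paste}, $f_N=\hat y_N$ for some $y_N\in C$. Since $f_N\to f$ almost everywhere, bounded convergence gives $y_N\to y=\int f\,d\omega$, so $y\in C$. Continuity of $J_A$ gives $J_Ay=\int_Af\,d\omega$ for all $A$. Hence $\hat y=f$.

\textit{Step 5 (Almost every $C_w$ satisfies the hypotheses of Lemma~\ref{lem:factor})}. Consider the set of $(w,s_1,s_2,s_3)$ such that $s_j\in C_w$ and $s_3\le(s_1+s_2)/2$, but $s_3$ is not the midpoint of two points of $C_w$ that lie below $s_1$ and $s_2$ respectively. The admissible pairs of points form a compact set, so this set is Borel by (T3). Suppose that its projection on the states is not null. By (T3), we can select Borel maps $s_j(w)$ on a set of positive measure. Extend them by zero. By Step 4, they equal $\hat y_j$ for some $y_j\in C$, and $y_3\le(y_1+y_2)/2$. Applying \eqref{eq:dec} in $C$ yields a decomposition in almost every state, a contradiction. The second identity in \eqref{eq:dec} is handled in the same way. Thus almost every $C_w$ is regular.

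Next, let $C'$ be the set of points $\int\lambda\hat\top\,d\omega$, where $\lambda:[0,1]\to[0,1]$ is Borel. It is convex, and it is compact as a continuous image of a weak$^*$ compact subset of $L^\infty(\omega)$. It contains $B$, so it contains $\Cs$ by the Krein--Milman theorem. By Step 4, every $x\in\Cs$ therefore satisfies $\hat x=\lambda\hat\top$ for some $\lambda$. Suppose that for a non-null set of states there is $s\in C_w$ with $\hat\top(w)-s\in C_w$ and $s\ne\phi(s)\hat\top(w)$. Selecting such points by (T3) and extending by zero gives an element of $\Cs$ that is not of this form. Hence $C_w^{\mathrm s}=\{\lambda\hat\top(w):0\le\lambda\le1\}$ for almost every $w$.

\textit{Step 6 (The prizes)}. Discard the exceptional states and let $P=\{(w,s):s\in\ext C_w\}$. The pairs of distinct points of $C_w$ with a given midpoint form a $\sigma$-compact set, so $P$ is Borel by (T3). The section $P_w$ has least element $0$ and greatest element $\hat\top(w)$.

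For $x\in C$, let $\pi^x_w$ be the unique probability measure on $P_w$ with barycenter $\hat x(w)$, given by Lemma~\ref{lem:factor}. The conditions $\mu(P_w)=1$ and $\int s\,d\mu(s)=\hat x(w)$ define a Borel set of pairs $(w,\mu)$. Hence $w\mapsto\pi^x_w$ is Borel by (T3), and $\pi^x\in\mathcal L(\omega,P)$. Conversely, the statewise barycenters of any $\pi\in\mathcal L(\omega,P)$ equal $\hat x$ for some $x\in C$ by Step 4, and then $\pi=\pi^x$. By Step 3 and Lemma~\ref{lem:factor}, $x\mapsto\pi^x$ is an affine order isomorphism.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Suppose that $\Y$ is flat. The graph of the order is closed and convex, so the Fr\'echet mean is monotone. MTR and MTS then give $m_{d\wedge t}\preceq\Ef[Y(t)\mid D=d]\preceq m_{d\vee t}$, and averaging over $d$ gives (ii). Clearly (ii) implies (i). We now assume (i) and prove (iii) and the final assertion.

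For a nonzero, finitely supported positive measure $\mu$, let $|\mu|$ be its mass and $\beta(\mu)$ the Fr\'echet mean of $\mu/|\mu|$. Put $\bar\mu=|\mu|\delta_{\beta(\mu)}$, and write $\mu\sim\mu'$ if $\bar\mu=\bar\mu'$.

\textit{Step 1 (Two consequences of validity)}. Let $X\preceq X'$ take finitely many values. Set $(Y(0),Y(1))=(X,X')$ and let $D$ be independent of this pair. This is a simple model, so (i) gives $\Ef[X]\preceq\Ef[X']$. Thus $\beta$ is monotone.

Next let $\beta(\mu)\preceq\beta(\nu)$. Give the untreated and the treated the laws $\mu/|\mu|$ and $\nu/|\nu|$, with shares proportional to $|\mu|$ and $|\nu|$, and set $Y(0)=Y(1)$. Then (i) gives $\beta(\mu+\nu)=\beta(\bar\mu+\bar\nu)$. Consequently,
\begin{equation}\label{eq:subst}
\mu\sim\mu'\ \Longrightarrow\ \mu+\nu\sim\mu'+\nu
\end{equation}
whenever $\beta(\nu)$ is comparable with $\beta(\mu)$.

\textit{Step 2 (Removing comparability)}. Let $e\in\{\underline y,\overline y\}$ and $a>0$. We first show that $\mu+a\delta_e\sim\mu'+a\delta_e$ implies $\mu\sim\mu'$. By monotonicity, both $\beta(\mu)$ and $\beta(\mu')$ are comparable with the common mean of these two measures. Adding $\mu$ or $\mu'$ to both and using \eqref{eq:subst} gives
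\[
2\mu+a\delta_e\sim\mu+\mu'+a\delta_e\sim2\mu'+a\delta_e.
\]
So the relation also holds with $a/2$ in place of $a$, and hence with $a_n=2^{-n}a$. The point $z_n=\beta(\mu+a_n\delta_e)$ equals $\beta(\bar\mu+a_n\delta_e)$, and minimality gives $|\mu|\,\dY^2(\beta(\mu),z_n)\le a_n\dY^2(\beta(\mu),e)$. Thus $z_n\to\beta(\mu)$. Likewise $z_n\to\beta(\mu')$, so $\mu\sim\mu'$.

Now let $\mu\sim\mu'$ and let $\nu$ be arbitrary. By \eqref{eq:subst}, $\mu+|\mu|\delta_{\underline y}\sim\mu'+|\mu|\delta_{\underline y}$. Furthermore,
\[
\beta(\mu+|\mu|\delta_{\underline y})\preceq\beta(\nu+|\nu|\delta_{\overline y}),
\]
as one sees by pairing a draw from $\mu$ with $\overline y$, or $\underline y$ with a draw from $\nu$, each with probability one half. We may therefore add $\nu+|\nu|\delta_{\overline y}$ to both sides and then cancel the two added point masses. This proves \eqref{eq:subst} for all $\nu$.

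\textit{Step 3 (A variance identity)}. We use an envelope argument of the kind familiar from \citet{Savage71}. Let $\mu$ be a finitely supported probability measure, $m=\beta(\mu)$, and $\sigma^2(\mu)=\int\dY^2(x,m)\,d\mu(x)$. Fix $y\in\Y$, and for $s\ge0$ define
\[
V(s)=\min_z\Big\{\int\dY^2(x,z)\,d\mu(x)+s\,\dY^2(y,z)\Big\},\qquad
V^*(s)=\min_z\big\{\dY^2(m,z)+s\,\dY^2(y,z)\big\}.
\]
By \eqref{eq:subst}, the point $z_s=\beta(\mu+s\delta_y)$ solves both problems. Both functions are concave and Lipschitz, and both have the supergradient $\dY^2(y,z_s)$ at $s$. Their derivatives agree almost everywhere, so $V-V^*$ is constant. Comparing with $s=0$ gives
\[
\int\dY^2(x,z_s)\,d\mu(x)-\dY^2(m,z_s)=\sigma^2(\mu).
\]
Since $s\,\dY^2(y,z_s)\le V^*(s)\le\dY^2(m,y)$, we have $z_s\to y$ as $s\to\infty$. Hence
\begin{equation}\label{eq:var}
\int\dY^2(x,y)\,d\mu(x)=\sigma^2(\mu)+\dY^2(\beta(\mu),y).
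\end{equation}

\textit{Step 4 (Embedding)}. For finitely supported probability measures $\mu$ and $\nu$, applying \eqref{eq:var} twice gives $\iint\dY^2\,d\mu\,d\nu=\sigma^2(\mu)+\sigma^2(\nu)+\dY^2(\beta(\mu),\beta(\nu))$. Therefore
\begin{equation}\label{eq:neg}
-\frac12\iint\dY^2\,d(\mu-\nu)\,d(\mu-\nu)=\dY^2(\beta(\mu),\beta(\nu))\ge0.
\end{equation}
As in \citet{Schoenberg38}, the left side defines a semi-inner product on finitely supported signed measures of mass zero. Pass to the associated Hilbert space, and let $\Psi(y)$ be the class of $\delta_y-\delta_{\underline y}$. Taking point masses in \eqref{eq:neg} shows that $\Psi$ is an isometry, so the Hilbert space is separable. Taking $\nu=\delta_{\beta(\mu)}$ shows that $\int\Psi\,d\mu=\Psi(\beta(\mu))$. Hence $\Psi(\Y)$ is convex, and it is closed by completeness. Monotonicity of $\beta$ makes the graph of the order convex. This proves (iii).

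\textit{Step 5 (Coordinates)}. This step follows the argument of \citet{DMO04}. Identify $\Y$ with $\Psi(\Y)$, translated so that $\underline y=0$. It is compact and metrizable in the weak topology, and the graph of $\preceq$ is weakly compact. Consider the convex cone $K=\{\lambda(b-a):\lambda\ge0,\ a\preceq b\}$.

Suppose that $x,y\in\Y$ and $y-x=\lambda(b-a)$ with $a\preceq b$ and $\lambda\ge0$. Put $x_j=x+j(y-x)/n$ and $\varepsilon=\lambda/(n+\lambda)$. For $0\le j<n$,
\[
(1-\varepsilon)x_j+\varepsilon a\preceq(1-\varepsilon)x_j+\varepsilon b=(1-\varepsilon)x_{j+1}+\varepsilon a.
\]
Chaining these relations and letting $n\to\infty$ gives $x\preceq y$. Thus $x\preceq y$ if and only if $y-x\in K$.

Give the span of $\Y$ the norm whose unit ball is the weakly compact set $U=\Y-\Y$. By \citet{Ng71}, a normed space whose unit ball is compact in a Hausdorff locally convex topology is the dual of the Banach space of linear functionals that are continuous on the ball in that topology. The resulting weak$^*$ topology agrees on $U$ with the weak topology of the Hilbert space. The set $K\cap U=\{y-x:x\preceq y\}$ is compact, so $K$ is weak$^*$ closed by the Krein--\v Smulian theorem. If $x\not\preceq y$, separation therefore gives a linear $g$, weakly continuous on $\Y$ and nonnegative on $K$, with $g(x)>g(y)$. In particular $g(\overline y)>0$, and we normalize $g(\overline y)=1$. The weakly open sets $\{(x,y):g(x)>g(y)\}$ cover the complement of the graph. A countable subcover, with repetitions if necessary, supplies the functions $g_k$.
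\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Fix $a\in O$. If a law is supported within distance $r$ of $a$, its Fr\'echet means lie within distance $2r$ of $a$. For small $r$, the objective is smooth and strictly geodesically convex on that ball, so the mean is its unique critical point there \citep{Karcher77}.

For a small tangent vector $v$, let $\mu$ put mass one half on each of $\exp_a(\pm v)$. Its mean is $a$. Let $H$ be the Hessian operator at $a$ of $\frac12\int\dY^2(x,\cdot)\,d\mu(x)$. The Hessian of half the squared distance has eigenvalue one in the radial direction, and its standard expansion gives
\begin{equation}\label{eq:hess}
Hv=v,\qquad H=I-\tfrac13R(\cdot,v)v+O(|v|^3),
\end{equation}
where $R$ is the curvature tensor. In particular $H$ is positive definite for small $v$.

For $k\in K$ and $\lambda>0$, let $z(s)$ be the mean of the normalization of $\mu+\lambda\delta_{a+sk}$. The implicit function theorem gives $z(0)=a$ and $z'(0)=\lambda(H+\lambda I)^{-1}k$. Consider simple models with $Y(0)=Y(1)$ in which the groups have laws $\mu$ and $\delta_{a+sk}$, with shares proportional to $1$ and $\lambda$. For $s>0$, let $\mu$ be the untreated group. The assumed bound gives $z(s)-a\in K$, and hence $(H+\lambda I)^{-1}k\in K$. For $s<0$, let $\mu$ be the treated group. The bound gives $z(s)-a-sk\in K$, and hence $k-z'(0)=(H+\lambda I)^{-1}Hk\in K$. Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives $Hk\in K$.

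Thus $H$ and $(H+I)^{-1}$ both preserve $K$. Let $k$ span an extreme ray of $K$ and put $k'=(H+I)^{-1}k$. Then $k=k'+Hk'$ with both terms in $K$, so $k'$ is a positive multiple of $k$, and $k$ is an eigenvector of $H$. Choose a basis of $\mathbb R^n$ from the extreme rays of $K$. If all coordinates of $v$ in this basis are nonzero, then $Hv=v$ forces $H=I$. Applying this to $\varepsilon v$ and letting $\varepsilon\to0$ in \eqref{eq:hess} gives $R(\cdot,v)v=0$. By continuity and homogeneity this holds for all $v$, so all sectional curvatures at $a$ vanish.
\end{proof}

From now on, a flat space $\Y$ is identified with $\Psi(\Y)$ and also, through $(g_k)$, with a compact convex set $C\subseteq[0,1]^{\mathbb N}$ containing $0$ and $\top=(1,1,\dots)$. Convex combinations and the order are the same under both identifications. As before, $\phi(x)=\sum_k2^{-k}x_k$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
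Clearly (i) implies (ii).

\textit{Proof that (iii) implies (ii)}. Take simple compatible data. MTS and monotonicity give $m_0\preceq\Ef[Y(0)\mid D=1]\preceq m_1$. Consider the auxiliary data $(D,m_D)$, which have the same shares and group means. They are generated by the model $Y(t)=m_t$ and by the model $Y(t)=m_D$, so their identified sets contain $\ell(t)$ and $u(t)$ for $t=0,1$. Every model for the auxiliary data satisfies $Y(0)\preceq m_D\preceq Y(1)$, and hence $\Ef[Y(0)]\preceq\Ef[m_D]\preceq\Ef[Y(1)]$. By (iii), both conclusions carry over to the original data. Thus Proposition~\ref{prop:valid}(i) holds, and the bounds are valid as well as attained.

\textit{Proof that (ii) implies (iv)}. By Proposition~\ref{prop:valid}, the bounds are valid and $\Y$ is flat. If $m_0\ne m_1$, then $\ell(t)$ and $u(t)$ are distinct elements of $\mathcal S(t)$.

\textit{Proof that (iv) implies (v)}. By Proposition~\ref{prop:valid}, $\Y$ is flat. By Lemma~\ref{lem:structure}, it suffices to prove \eqref{eq:dec}. Let $x,y,z\in C$ with $z\le(x+y)/2$. Choose $(x',y')$ to minimize $\phi(x')+\phi(y')$ over the nonempty compact set
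\[
\{(x',y')\in\dn x\times\dn y:z\le(x'+y')/2\}.
\]
Consider data in which the untreated have outcome $z$ and the treated have outcomes $x'$ and $y'$ with equal probabilities. They are compatible, since we may take $Y(0)=Y(1)$. In any model for these data, put
\[
x''=\E[Y(0)\mid D=1,Y=x'],\qquad y''=\E[Y(0)\mid D=1,Y=y'].
\]
MTR gives $x''\le x'$ and $y''\le y'$, and MTS gives $z\le(x''+y'')/2$. Minimality and strict monotonicity of $\phi$ force $(x'',y'')=(x',y')$. Hence $\mathcal S(0)$ is a singleton. By (iv), the group means are equal, that is, $z=(x'+y')/2$. The second identity in \eqref{eq:dec} follows by reversing the order, exchanging the groups, and using $\mathcal S(1)$.

\textit{Proof that (v) implies (i) and (iii)}. Mixtures preserve stochastic dominance and obey the law of iterated expectations. Hence $\Ef[Y(0)]\preceq\Ef[Y]=\Ef[m_D]\preceq\Ef[Y(1)]$ in every simple model. By Proposition~\ref{prop:valid}, $\Y$ is flat, the mean is monotone, and the bounds are valid. By Lemma~\ref{lem:structure}, \eqref{eq:dec} holds. The rest of the argument adapts the proofs of Lemma~B.1 and Proposition~3(iv) of \citet{KOO}. We work in the Hilbert space.

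We claim that if $X$ is a random element of $\Y$ and $z\preceq\E[X]$, there is a $\sigma(X)$-measurable $\xi\preceq X$ with $\E[\xi]=z$. Let finite $\sigma$-fields $\mathcal F_n$ increase to $\sigma(X)$, and put $X_n=\E[X\mid\mathcal F_n]$. Then $X_n\to X$ in $L^2$. By Lemma~\ref{lem:basic}(i), there are $\mathcal F_n$-measurable $\xi_n\preceq X_n$ with mean $z$. The sequence $(\xi_n)$ is bounded in $L^2$, so a subsequence converges weakly to some $\xi$ with mean $z$. The almost surely ordered pairs of $\Y$-valued variables form a norm closed convex set, which is weakly closed. Hence $\xi\preceq X$. The claim also holds with the order reversed.

For compatible data, $m_d$ is nondecreasing in $d$. On $\{D=d\}$, set $Y(s)=Y$ for $s\ge d$. Then move down through the levels $s<d$, using the claim to choose $Y(s)$ below the outcome at the next higher level, with conditional mean $m_s$. This construction reproduces the data and satisfies MTR. It has $\E[Y(s)\mid D=d]=m_{d\wedge s}$, so it satisfies MTS and attains $\ell(t)$ for every $t$. The upper bounds are attained symmetrically. This proves (i).

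Finally, let $\mathcal T=\{0,1\}$ and $p=\Prob[D=1]$. We have
\[
\mathcal S(0)=\{(1-p)m_0+pz:z\in\Y,\ m_0\preceq z\preceq m_1\}.
\]
The inclusion $\subseteq$ follows from MTR and MTS. For the reverse inclusion, set $Y(1)=Y$ and use the claim to choose $Y(0)\preceq Y$ with conditional mean $z$ on $\{D=1\}$. The set $\mathcal S(1)$ is symmetric. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:miv}]
Put $m_{t,z}=\E[Y\mid D=t,Z=z]$ and $c_z=\Prob[D\ne t\mid Z=z]$. For $v=(v_z)\in C^{\mathcal Z}$, let $h_z(v)=(1-c_z)m_{t,z}+c_zv_z$. Let $\mathcal V$ be the compact set of $v$ for which $h_z(v)$ is nondecreasing in $z$. As in \citet{KOO}, for data compatible with MIV,
\[
\mathcal S_{\mathtt{MIV}}(t)=\Big\{\sum_z\Prob[Z=z]\,h_z(v):v\in\mathcal V\Big\}.
\]
Indeed, potential outcomes that satisfy MIV give $v\in\mathcal V$ through $v_z=\E[Y(t)\mid D\ne t,Z=z]$. Conversely, starting from such potential outcomes, we can replace $Y(t)$ by $v_Z$ on $\{D\ne t\}$ for any $v\in\mathcal V$. Clearly (i) implies (ii).

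\textit{Proof that (iii) implies (i)}. The function $\psi(s)=\sum_k2^{-k}\arctan s_k$ is strictly increasing, so it embeds almost every $P_w$ in $\mathbb R$ as an ordered set. By (T3), the map $(w,s)\mapsto(w,\psi(s))$ on $P$ has a Borel inverse once a null set of states is discarded. We may therefore take the prizes to be real. An outcome is then described affinely by its statewise survival functions, and the order is their pointwise order. The pointwise minimum and maximum of two such families again describe outcomes: couple the two prizes comonotonically in each state and take the lower or the higher one.

The constraints defining $\mathcal V$ are pointwise inequalities between an increasing function of the survival function of $v_{z_1}$ and an increasing function of that of $v_{z_2}$. Hence $\mathcal V$ is closed under these minima and maxima. A minimizer of $\sum_z\phi(v_z)$ on $\mathcal V$ is therefore its least element, and a maximizer is its greatest element. They give the least and greatest elements of $\mathcal S_{\mathtt{MIV}}(t)$.

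\textit{Proof that (ii) implies (iii)}. Suppose that (iii) fails. By (T3), there are Borel selections of incomparable prizes $a_w,b_w\in P_w$ on a set $A$ with $\omega(A)>0$. Let $a,b\in C$ be the outcomes that give these prizes with certainty on $A$ and agree with the least outcome elsewhere. Let $D$ and $Z$ be independent and uniform on $\{0,1\}$. Set $Y=0$ if $D=0$. If $D=1$, set $Y=(a+b)/2$ when $Z=0$ and $Y=\top/2$ when $Z=1$. For $t=1$,
\[
\mathcal V=\{(v_0,v_1)\in C^2:(a+b)/2+v_0\le\top/2+v_1\}.
\]
This set contains $(0,a/2)$ and $(0,b/2)$, so the data are compatible with MIV, with $Y(0)=0$.

A least element of $\mathcal S_{\mathtt{MIV}}(1)$ would come from some $v\in\mathcal V$ with $v_0+v_1\le a/2$ and $v_0+v_1\le b/2$. By Lemma~\ref{lem:basic}(ii), $v_1=e/2$ for some $e\in C$. Then $e\le a$, $e\le b$, and $(a+b)/2\le(\top+e)/2$. For almost every $w\in A$, the last inequality forces the lottery $e_w$ to be concentrated on the upper set $\{s:s\ge a_w\text{ or }s\ge b_w\}$. The first two force it to be concentrated on $\{s:s\le a_w\text{ and }s\le b_w\}$. These sets are disjoint because $a_w$ and $b_w$ are incomparable. Hence (ii) fails.
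\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
A finite partially ordered set embeds in $\RN$ by sending $p$ to the vector of indicators $\mathbf 1\{q\le p\}$, padded with zeros. The stated products are thus of the form $\mathcal L(\omega,P)$, and Proposition~\ref{prop:main} gives sharpness.

Conversely, sharpness implies \eqref{eq:dec}, and we use the representation constructed in the proof of Lemma~\ref{lem:structure}. For disjoint sets $A$ of positive measure, the vectors $J_A\top$ are linearly independent. Since $C$ is finite dimensional, $\omega$ is concentrated on finitely many states. In each such state, the point masses at distinct prizes are affinely independent, so $P_w$ is finite.
\end{proof}

\end{document}
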